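\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Reps}{\mathcal R_\varepsilon}
\newcommand{\Err}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\hST}{\hat h_{\rm ST}}
\newcommand{\CST}{\hat C_{\rm ST}}

\begin{document}
\title{The Realized Risk of the Shrinkage Tyler Portfolio\\ Without Moment or Spectral Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum variance portfolio built from Tyler's M-estimator with linear shrinkage, computed from $n$ elliptical returns of $N$ assets after subtraction of the sample mean. Yang, Couillet and McKay found the limit of its realized risk when $N/n$ converges, the population spectrum is bounded and convergent, and the radial variables are i.i.d., integrable and bounded away from zero. We remove all of these hypotheses. For every scatter matrix and every sequence of positive radii, their formula holds with relative error $n^{-1/2}+1/r$ up to logarithmic factors. Here $r$ is the larger of the effective rank and $(1-\rho)N$, and the bound is uniform over all shrinkage intensities $\rho$ with $(1-\rho)N\le(1-\varepsilon)n$. Neither error term can be dropped. In particular, the formula remains valid under strong factors, and under tails so heavy that the sample mean diverges. We also construct a risk estimator that is consistent in ratio up to a fixed scale, and prove an oracle inequality for the portfolio that it selects.
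\end{abstract}

\section{Introduction}
The global minimum variance portfolio (GMVP) \cite{Mark} depends on the returns only through their covariance matrix. Estimating this matrix is difficult for two reasons: the number $N$ of assets is often comparable to the number $n$ of observations, and returns have heavy tails. The shrinkage Tyler (ST) estimator \cite{AS,PCQ} addresses both by combining Tyler's M-estimator \cite{Tyler} with linear shrinkage \cite{LW} of intensity $\rho$.

Yang, Couillet and McKay \cite{YCM}, building on \cite{RMP,CM}, derived a deterministic equivalent and a consistent estimator of the realized risk of the ST portfolio. Their results are limits without a rate, and rest on three hypotheses. First, $N/n$ has a positive finite limit. Second, the population spectrum converges and is bounded, which rules out a market factor. Third, the radial variables $\tau_t$ are i.i.d.\ with $\EE\tau_t<\infty$ and are bounded below by a positive constant. The last hypothesis controls the sample mean used to center the data, and a footnote in \cite{YCM} raises the possibility of relaxing the lower bound. A neighborhood of $\rho=0$ is excluded as well.

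Later work has followed two lines. The first sharpens the comparison of Tyler's estimators with sample covariance matrices. For zero-mean data with bounded spectrum, Couillet, Kammoun and Pascal \cite{CKP} compare bilinear forms of the ST estimator with error $N^{-1+o(1)}$. Concentration inequalities for its weights are given by Goes, Lerman and Nadler \cite{GLN} and by Romanov, Kur and Nadler \cite{RKN}, again under spectral bounds. The unregularized estimator with known center is treated in \cite{ZCS,FM,LR}. For Tyler's estimator computed from least squares residuals, Karamikabir and Arashi \cite{KA} assume second moments of the radii and of their inverses. The second line concerns ridge regularization of the sample covariance matrix. Cheng and Montanari \cite{ChM} and Misiakiewicz and Saeed \cite{MS} obtain deterministic equivalents with relative errors for general spectra, and Chang, Ding, Shi and Zhang \cite{CDSZ} analyze ridge and ridgeless portfolios in factor models. These results assume concentrated or Gaussian data and do not cover Tyler's weights.

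This paper proves the risk formula of \cite{YCM}, for the same estimator, with none of the three hypotheses (Theorem~\ref{thm:de}). The error bound is relative and non-asymptotic, and its constants do not depend on the scatter matrix, the radii or $N/n$. Both of its terms are needed up to logarithms (Proposition~\ref{prop:sharp}). In the same generality we give a risk estimator (Theorem~\ref{thm:est}) and an oracle inequality (Corollary~\ref{cor:oracle}).

The proof in \cite{YCM} shows that all normalized Tyler weights are close to a constant and that the estimator is close in norm to a matrix of bounded norm. That route is closed here, since a single large radius can make the norm of the estimator arbitrarily large. We use instead a deterministic fact: centering changes the leverage scores by at most $2$ in $\ell^1$, however poor the center is. We then show that Tyler's equations are stable under such $\ell^1$ perturbations, and that the exceptional weights have little effect on the portfolio. The stability argument combines monotonicity of the weights, as used in \cite{CM}, with an expansion property in the spirit of \cite{FM,LR}. The idea that weight fluctuations average out in bilinear forms is from \cite{CKP}, although our proof of it is different.

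\textit{Notations:} $\one$ is the all-ones vector in $\RR^N$ and $\iota_t$ is the $t$th coordinate vector. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. We put $L=\log(N+n)$. Two numbers $\varepsilon\in(0,1/2]$ and $A>0$ are fixed throughout. Positive constants $c,K,K_0,K_1$ and those in $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$ and $A$; the values of $c$ and $K$ may change between lines.

\section{Data model and problem formulation}
The observed returns are
\begin{equation}
x_t=\mu+\sqrt{\tau_t}\,C^{1/2}y_t\in\RR^N,\qquad t=1,\dots,n .
\end{equation}

\begin{assumption}\label{ass}
$N\ge2$, $\mu\in\RR^N$, and $C$ is positive definite. The $y_t$ are independent and uniform on the sphere of radius $\sqrt N$. The vector $(\tau_1,\dots,\tau_n)\in(0,\infty)^n$ is independent of $(y_1,\dots,y_n)$.
\end{assumption}

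The joint law of the $\tau_t$ is arbitrary. They may be dependent, nonstationary or deterministic.

A portfolio is a vector $h$ with $h^T\one=1$, and its risk is $\sigma^2(h)=h^TCh$. This is proportional to the variance of $h^Tx_t$ when the variance exists. In all cases $h^T(x_t-\mu)/\sigma(h)$ has a law that does not depend on $h$. We wish to describe $\sigma^2(\hat h)$ for an estimated portfolio $\hat h$, and to make it small. Since its order of magnitude depends on $C$, we measure errors in ratio.

\section{Risk analysis and portfolio design}
\subsection{The shrinkage Tyler estimator with sample centering}
Let $\tilde x_t=x_t-\frac1n\sum_ix_i$. The estimator and portfolio of \cite{YCM} are defined by
\begin{equation}\label{eq:ST}
\CST(\rho)=\frac{1-\rho}{n}\sum_{t=1}^n\frac{\tilde x_t\tilde x_t^T}{\frac1N\tilde x_t^T\CST^{-1}(\rho)\tilde x_t}+\rho I,
\qquad
\hST(\rho)=\frac{\CST^{-1}(\rho)\one}{\one^T\CST^{-1}(\rho)\one}.
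\end{equation}
We write
\[
k=(1-\rho)N,\qquad \alpha=k/n,\qquad \Reps=\{\rho\in(0,1]:\ \alpha\le1-\varepsilon\}.
\]
If $\varepsilon n>1$, then almost surely \eqref{eq:ST} has a unique positive definite solution for every $\rho\in\Reps$; see Appendix~\ref{app:center}. With $V=\CST(\rho)/\rho$, the equation becomes
\begin{equation}\label{eq:V}
V=I+\sum_{t=1}^nw_t\tilde x_t\tilde x_t^T,\qquad w_t=\frac{\alpha}{d_t(\rho)},\qquad d_t(\rho)=\tilde x_t^TV^{-1}\tilde x_t .
\end{equation}
Thus every observation has leverage $w_t\tilde x_t^TV^{-1}\tilde x_t=\alpha$. Summing over $t$ gives $\tr(I-V^{-1})=k$, a form of the trace identity in \cite{OT}. The following deterministic lemma says that the same weights almost equalize the leverages of the correctly centered data.

\begin{lemma}\label{lem:center}
For any solution of \eqref{eq:V}, with $x_t^\circ=x_t-\mu$,
\[
\sum_{t=1}^n\Big|w_t\,x_t^{\circ T}\Big(I+\sum_{j=1}^nw_jx_j^\circ x_j^{\circ T}\Big)^{-1}x^\circ_t-\alpha\Big|\le2 .
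\]
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:center}.

\subsection{Deterministic equivalent of the realized risk}
For $\lambda>0$ define
\begin{equation}\label{eq:sigmabar}
T_\lambda=C(C+\lambda I)^{-1},\qquad
\bar h_\lambda=\frac{(C+\lambda I)^{-1}\one}{\one^T(C+\lambda I)^{-1}\one},\qquad
\bar\sigma^2_\lambda=\frac{\sigma^2(\bar h_\lambda)}{1-\frac1n\tr T_\lambda^2}.
\end{equation}
Let $\lambda(\rho)$ be the unique solution of $\tr T_\lambda=k$, and set $\bar\sigma^2(\rho)=\bar\sigma^2_{\lambda(\rho)}$. At $\rho=1$ we take the limit $\lambda\to\infty$. The accuracy of this approximation is described by
\[
r_C=\frac{\tr C}{\|C\|},\qquad r(\rho)=\max\{k,r_C\},\qquad
\Err(x)=\sqrt{\frac Ln}+\frac{L^9}{\min\{x,n\}} .
\]
Our main result is the following.

\begin{theorem}\label{thm:de}
There is $K=K(\varepsilon,A)$ such that, under Assumption~\ref{ass}, with probability at least $1-(N+n)^{-A}$,
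\[
\left|\frac{\sigma^2(\hST(\rho))}{\bar\sigma^2(\rho)}-1\right|\le K\,\Err(r(\rho))
\]
simultaneously for all $\rho\in\Reps$ at which the right side is at most $1$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:de}.

\begin{remark}
Substituting $\lambda=\gamma\rho/(1-\rho)$ shows that $\bar\sigma^2(\rho)$ is the expression in \cite[Theorem~1]{YCM}, evaluated at $N/n$ and the spectrum of $C$ instead of their limits. Under the hypotheses of that theorem, $r_C$ is of order $n$. Theorem~\ref{thm:de} and the Borel--Cantelli lemma then give an almost sure relative error of order $\sqrt{\log n/n}$, uniformly on $\Reps$. For small $\varepsilon$ this set contains the range used in \cite{YCM}, and it is all of $(0,1]$ when $\lim N/n<1$. For arbitrary $C$, the error tends to zero whenever $(1-\rho)N/L^9\to\infty$.
\end{remark}

\subsection{Consistent estimation of the scaled realized risk}
Let $k_0=\min\{N,n\}/2$ and $\rho_0=1-k_0/N$. Let $\hat m(\rho)$ be a median of the $n$ ratios $d_t(\rho)/d_t(\rho_0)$. Clip each ratio to $[\hat m(\rho)/2,\,2\hat m(\rho)]$ and call the average of the clipped ratios $\hat\gamma(\rho)$. Define
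\begin{equation}\label{eq:est}
\hat\sigma^2_{\rm sc}(\rho)=\frac{\hat\gamma(\rho)}{(1-\alpha)^2}\,\frac1n\sum_{t=1}^n\frac{(\hST(\rho)^T\tilde x_t)^2}{d_t(\rho)} .
\end{equation}
With $\rho_0=1$ and no clipping, this would be the estimator of \cite{YCM} divided by $N$. The two changes limit the influence of exceptional weights. The factor $(1-\alpha)^{-2}$ is that of generalized cross-validation \cite{GHW}.

\begin{theorem}\label{thm:est}
Let $\kappa=\lambda(\rho_0)k_0(1-k_0/n)$, which does not depend on $\rho$. There is $K=K(\varepsilon,A)$ such that, under Assumption~\ref{ass}, with probability at least $1-(N+n)^{-A}$,
\[
\left|\frac{\kappa\,\hat\sigma^2_{\rm sc}(\rho)}{\sigma^2(\hST(\rho))}-1\right|\le K\,\Err(k)
\]
simultaneously for all $\rho\in\Reps$ at which the right side is at most $1$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:est}.

Theorem~\ref{thm:est} says nothing about $\rho$ within $O(L^9/N)$ of $1$. Algorithm~\ref{alg} therefore omits small values of $k$. The next result shows that it still competes with every $\rho$ for which $r(\rho)$ is large.

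\begin{algorithm}[htb]
\caption{Selection of the portfolio}\label{alg}
\begin{enumerate}
\item Solve \eqref{eq:ST} at $\rho_0$ and store $d_1(\rho_0),\dots,d_n(\rho_0)$.
\item Put $k_1=\min\{\sqrt n,N/2\}$. Choose $\rho^o$ minimizing \eqref{eq:est}, up to a factor $1+1/n$, over $\{\rho\in\Reps:k\ge k_1\}$.
\item Return $\hST(\rho^o)$.
\end{enumerate}
\end{algorithm}

\begin{cor}\label{cor:oracle}
There is $K=K(\varepsilon,A)$ such that, under Assumption~\ref{ass}, with probability at least $1-(N+n)^{-A}$,
\[
\frac{\sigma^2(\hST(\rho^o))}{\sigma^2(\hST(\rho))}-1\le K\,\Err\big(\min\{r(\rho),\sqrt n\}\big)
\]
simultaneously for all $\rho\in\Reps$ at which the right side is at most $1$.
\end{cor}
\emph{Proof:} See Appendix~\ref{app:oracle}.

\section{Examples}
\subsection{A one-factor model with Student returns}
The synthetic experiments of \cite{YCM} use Student returns and $C=\sigma_f^2bb^T+\sigma_r^2I$, with loadings $b_i\in[0.5,1.5]$. Here $\|C\|$ has order $N$ and the radii are not bounded below, so the theory of \cite{YCM} does not apply. If $N$ and $n$ are comparable, Theorems~\ref{thm:de} and~\ref{thm:est} give relative errors of order $\sqrt{\log n/n}$, uniformly over $\rho\in\Reps$ with $\rho\le1-\varepsilon$. This holds for every positive number of degrees of freedom, including the Cauchy case.

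\subsection{Necessity of the two error terms}
\begin{prop}\label{prop:sharp}
Let $C=I$, so that $r(\rho)=N$. There is an absolute constant $c>0$ such that the following hold for all large $N$.
\begin{enumerate}[a.]
\item Let $n=2N$ and $\tau_t=1$. If $\rho>0$ is small enough, then for every deterministic $x>0$ we have $|\sigma^2(\hST(\rho))/x-1|\ge c/\sqrt n$ with probability at least $c$.
\item Let $n=N^3$, $k=2$ and $\tau_2=\dots=\tau_n=1$. If $\tau_1$ is large enough, then $\sigma^2(\hST(\rho))/\bar\sigma^2(\rho)-1\ge c/N$ with probability at least $c$.
\end{enumerate}
\end{prop}
\emph{Proof:} See Appendix~\ref{app:sharp}.

In the second example $1/N$ is much larger than $n^{-1/2}$. The proof also shows what a diverging sample mean does. The estimator acquires a diverging eigenvalue along the centering error, and the portfolio becomes orthogonal to that direction.

\section{Conclusions}
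The realized risk of the shrinkage Tyler portfolio is given by \eqref{eq:sigmabar} for arbitrary radii and scatter matrices, as soon as $(1-\rho)N$ or the effective rank is large. The sample mean is an adequate center for this purpose even when it is a useless estimate of $\mu$. We have not optimized the powers of $L$, and we report no numerical experiments. The interpolation limit $\alpha\to1$, also excluded in \cite{YCM}, is not treated, nor is the case in which both $k$ and $r_C$ are $O(L^9)$.

\appendices
\section{Preliminary results}\label{app:prelim}
We condition on the $\tau_t$. We may assume $n\ge K_0L^9$ with $K_0$ large, since otherwise the theorems are void once their constant $K$ is large. The constant $K_1$ below is chosen before $K_0$, and the constants in the theorems are chosen last. ``With high probability'' (w.h.p.) means with failure probability at most $(N+n)^{-A'}$ for any prescribed $A'$, the constants being adjusted to $A'$.

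\subsection{Gaussian representation and standard tools}
Let $\chi_t$ be independent chi variables with $N$ degrees of freedom. The matrix $G$ with columns $\chi_ty_t/\sqrt N$ is standard Gaussian. Let $Z=C^{1/2}G$ have columns $z_t$, and put
\[
u_t=\sqrt{N\tau_t}/\chi_t,\qquad u'_t=1/u_t,\qquad \omega_t=w_tu_t^2,\qquad \Omega=\diag(\omega_t).
\]
Then $x_t-\mu=u_tz_t$ and $V=I+ZBZ^T$, where $p^TBp=\sum_t\omega_t(p_t-u'_t\,u^Tp/n)^2$. We use only two properties of $B$, both shared by $\Omega$:
\begin{equation}\label{eq:B}
p^TBp=p^T\Omega p\quad\text{if }p\perp u,\qquad\quad
p^TBp\ge\min_{b\in\RR}\sum_t\omega_t(p_t-bu'_t)^2\quad\text{for all }p.
\end{equation}
With $\ell_t(\omega)=\omega_tz_t^T(I+Z\Omega Z^T)^{-1}z_t$, Lemma~\ref{lem:center} reads
\begin{equation}\label{eq:l1}
\sum_t|\ell_t(\omega)-\alpha|\le2 .
\end{equation}
For $s>0$ and positive definite $W$, define
\begin{gather*}
U_s=I+sZZ^T,\quad H_s=sZ^TU_s^{-1}Z,\quad \hat k(s)=\tr H_s,\quad \hat\nu(s)=\tr(H_s-H_s^2),\\
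\Phi_1(W)=\one^TW^{-1}\one,\quad \Phi_2(W)=\one^TW^{-1}CW^{-1}\one,\quad \Phi_3(W)=\one^TW^{-1}(W-I)W^{-1}\one .
\end{gather*}
Thus $\sigma^2(\hST)=(\Phi_2/\Phi_1^2)(V)$. The matrices $0\preceq H_s\preceq I$ increase with $s$, and $\hat k$ increases from $0$ to $\min\{N,n\}$. Also $d\hat k/d\log s=\hat\nu$ and $|d\hat\nu/d\log s|\le\hat\nu$.

We use the following published facts.
\begin{enumerate}[(F1)]
\item Let $g\in\RR^m$ be standard Gaussian, Rademacher, or uniform on the sphere of radius $\sqrt m$. For fixed $W$, $b$ and $x\ge1$, each of the bounds $|g^TWg-\tr W|\le K(\sqrt x\|W\|_F+x\|W\|)$ and $|b^Tg|\le K\sqrt x\|b\|$ fails with probability at most $2e^{-x}$ \cite{Adam}.
\item If $O$ is Haar on $SO(n)$ and $\Psi$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\Pr(|\Psi(O)-\EE\Psi(O)|>x)\le2e^{-cnx^2}$ \cite[Theorem~5.17]{Meckes}.
\item For smooth $\Psi$ and $q\ge2$, $(\EE|\Psi(G)-\EE\Psi(G)|^q)^{1/q}\le K\sqrt q\,(\EE\|\nabla\Psi(G)\|_F^q)^{1/q}$ \cite{Pisier}.
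\item For fixed $W$, $\EE\|WG\|\le\sqrt n\|W\|+\|W\|_F$. If $G'$ is $m\times n$ standard Gaussian with $2\le m\le n-4$, then its pseudoinverse satisfies $\Pr\big(\|G'^{\dagger}\|\ge\frac{e\sqrt n}{n-m+1}x\big)\le x^{-(n-m+1)}$ for $x\ge1$ \cite[Section~10]{HMT}.
\end{enumerate}

Uniformity in a real parameter will come from nets. Consider a map from an interval to $[-1,1]^m$ whose coordinates each have at most $m$ monotone pieces. Its total variation is $O(m^2)$. If $m$ is polynomial in $N+n$, its range therefore has a net of polynomial size at any prescribed polynomially small mesh. This applies to bounded rational maps of polynomial degree, and to rational vectors of polynomial degree divided by their norms. The size of the net does not depend on $C$.

\subsection{The Gaussian ridge matrix}
Put $\zeta=\sqrt{L/n}$, $k_\lambda=\tr T_\lambda$, $\nu_\lambda=\tr(T_\lambda-T_\lambda^2)$ and $s_\lambda=1/(\lambda(n-k_\lambda))$. Estimates like those of the next lemma are known \cite{RMP,ChM,MS}. We include a proof because we need constants independent of $C$ and $\lambda$, and the factor $\nu_\lambda$ in \eqref{eq:r2}.

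\begin{lemma}\label{lem:ridge}
W.h.p., for all $\lambda$ with $1\le k_\lambda\le(1-\varepsilon/2)n$ and $s=s_\lambda$,
\begin{gather}
U_s\succeq c(I+C/\lambda),\qquad \|H_s\|\le K(\|T_\lambda\|+k_\lambda/n),\label{eq:r1}\\
|\hat k(s)-k_\lambda|\le K\zeta\nu_\lambda,\label{eq:r2}\\
\frac{\Phi_2}{\Phi_1^2}(U_s)=(1+O(\zeta))\bar\sigma^2_\lambda,\qquad
\frac{\Phi_3}{\Phi_2}(U_s)=(1+O(\zeta))\,sn\Big(1-\frac{k_\lambda}n\Big)^2.\label{eq:r3}
\end{gather}
\end{lemma}
\begin{proof}
Fix $\lambda$ and work in an eigenbasis of $C$. Put $T=T_\lambda$, $m=n-k_\lambda\asymp n$, $\Xi=T^{1/2}G/\sqrt m$ and
\[
Q=(I-T+\Xi\Xi^T)^{-1}=(I+C/\lambda)^{1/2}U_s^{-1}(I+C/\lambda)^{1/2}.
\]
Then $H_s=\Xi^TQ\Xi$. The set $J=\{i:T_{ii}\ge1-\varepsilon/4\}$ has at most $(1-\varepsilon/4)n$ elements. Let $\Xi_J$ consist of the rows of $\Xi$ in $J$. For every $x\in\RR^N$,
\[
\|x_{J^c}\|^2\le\frac4\varepsilon x^T(I-T)x,\qquad
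\|x_J\|\le\|\Xi_J^\dagger\|\big(\|\Xi^Tx\|+\|\Xi\|\|x_{J^c}\|\big).
\]
Hence $\|Q\|\le K(1+\|\Xi\|^2)(1+\|\Xi_J^\dagger\|^2)$. By (F3) and (F4), adding a Gaussian row if $|J|=1$, we obtain \eqref{eq:r1}. Moreover, for any fixed $b$ with $b^TTb=1$, the variable $\Lambda=1+\|Q\|+\|\Xi\|+\|\Xi^Tb\|$ satisfies $(\EE\Lambda^q)^{1/q}\le K$ for $q\le cn$.

\emph{Fluctuations.} Let $v=Qb$ and $\xi=\Xi^Tv$. Since $v-b=Q(Tb-\Xi\Xi^Tb)$, the vectors $v-b$, $T^{1/2}v$ and $\xi$ have norm at most $K\Lambda^K$. Since $dv=-Q(d\Xi\,\xi+\Xi\,dG^TT^{1/2}v/\sqrt m)$, their derivatives in $G$ have norm at most $K\Lambda^K/\sqrt n$. Apply (F3) to
\begin{equation}\label{eq:three}
b^T(Q-I)b=b^TTv-(\Xi^Tb)^T\xi,\qquad v^TTv,\qquad\|\xi\|^2 .
\end{equation}
Each has standard deviation $O(n^{-1/2})$. Taking $q=KL$, each is within $K\zeta$ of its mean w.h.p. Let
\[
X=\hat k(s)-k_\lambda=-\tr[(I-T)(Q-I)].
\]
The choices $b=\iota_i/\sqrt{T_{ii}}$ show that $X$ has standard deviation $O(\nu_\lambda/\sqrt n)$, and is within $K\zeta\nu_\lambda$ of its mean w.h.p.

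\emph{Means.} Gaussian integration by parts, $\EE[\Xi_{it}\Psi]=\frac{T_{ii}}m\EE[\partial\Psi/\partial\Xi_{it}]$, gives for $j=0,1$
\begin{align}
m\,\EE[\Xi\Xi^TQ]&=T\,\EE[(m-X)Q-Q\Xi\Xi^TQ],\label{eq:st1}\\
m\,\EE[v^TT^j\Xi\xi]&=\EE\big[(m-X)v^TT^{j+1}v-2v^TT^{j+1}Q\Xi\xi-\|\xi\|^2\tr(T^{j+1}Q)\big].\label{eq:st2}
\end{align}
By \eqref{eq:st1} and the definition of $Q$,
\begin{equation}\label{eq:st3}
\EE Q-I=m^{-1}T\,\EE[XQ+Q\Xi\Xi^TQ].
\end{equation}
Multiply by $I-T$ and take traces. With $Y=\tr[T(I-T)Q]\in[0,\nu_\lambda\|Q\|]$, we get
\[
(m+\EE Y)\,\EE X=-\operatorname{Cov}(X,Y)+O(\nu_\lambda).
\]
As $\nu_\lambda\le n$, this gives $\EE X=O(\nu_\lambda/\sqrt n)$, hence \eqref{eq:r2} and $\EE X^2\le Kn$. Now \eqref{eq:st3} gives $\EE\,b^TT^j(Q-I)b=O(n^{-1/2})$ for $j=0,1$. Using $b=\iota_i/\sqrt{T_{ii}}$ again, $\tr[T^{j+1}(Q-I)]$ has second moment $O(n)$. Thus \eqref{eq:st2} becomes
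\[
\EE[v^TT^j\Xi\xi]=\EE[v^TT^{j+1}v]-m^{-1}\tr(T^{j+1})\,\EE\|\xi\|^2+O(n^{-1/2}).
\]
The case $j=0$ yields $\EE\|\xi\|^2=\frac mn\EE[v^TTv]+O(n^{-1/2})$. The case $j=1$, with the identity $v^TT(I-T)v+v^TT\Xi\xi=v^TTb$, then yields
\[
(1-\tfrac1n\tr T^2)\,\EE[v^TTv]=1+O(n^{-1/2}).
\]
Take $b$ proportional to $(I+C/\lambda)^{-1/2}\one$. Up to a common deterministic factor, $\Phi_1,\Phi_2,\Phi_3$ at $U_s$ equal $b^TQb$, $\lambda v^TTv$ and $\|\xi\|^2$. Since $\|b\|\ge1$, \eqref{eq:r3} follows.

\emph{Uniformity.} The matrices $Q,\Xi$ and the quantities \eqref{eq:three} depend on $\lambda$ and $b$ only through $(T^{1/2},T^{1/2}b)$. For each of the $N+1$ choices of $b$ above, this curve has a polynomial net. When $\|G\|\le N+n$ and $\|Q\|\le K$ at a net point, these quantities have polynomial Lipschitz constants near that point. A union bound completes the proof.
\end{proof}

\subsection{Delocalization}
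For $S\subset\{1,\dots,n\}$ and $v\in\{u,u'\}$, let $P_{S,v}$ be the orthogonal projector onto the span of $v$ and the $\iota_t$, $t\in S$.

\begin{lemma}\label{lem:sign}
Let $\GG=\GG(Z)$ be a symmetric $n\times n$ matrix with $\GG(Z\Sigma)=\Sigma\GG(Z)\Sigma$ for all diagonal sign matrices $\Sigma$. W.h.p., for all $P=P_{S,v}$,
\[
\|P(\GG-\diag\GG)P\|\le K(|S|+1)L\max_{t\ne j}|\GG_{tj}| .
\]
If $\GG\succeq0$, then also $\tr(P\GG)\le K(|S|+1)L\max_t\GG_{tt}$.
\end{lemma}
\begin{proof}
The pairs $(u,Z)$ and $(u,Z\Sigma)$ have the same law. So we may fix $(u,Z)$ and take $\Sigma$ with independent random signs. Let $\beta$ be the largest off-diagonal modulus, and let $\hat v$ be the normalized restriction of $v$ to $S^c$, omitted if $S^c$ is empty. In the orthonormal basis $(\iota_t)_{t\in S},\hat v$, the $S\times S$ block has norm at most $|S|\beta$. The border entries are Rademacher sums, and the corner is a centered Rademacher quadratic form. All have coefficients of Euclidean norm at most $\beta$. By (F1), they are at most $K\beta\sqrt x$ and $K\beta x$ respectively, except with probability $2(n+1)e^{-x}$. Take $x=K(|S|+1)L$ and sum over the at most $n^{|S|}$ sets of each size. For the last claim, use $\tr(P\GG)=\sum_{t\in S}\GG_{tt}+\hat v^T\GG\hat v$ and $\beta\le\max_t\GG_{tt}$.
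\end{proof}

Put $\xi_1=Z^TU_s^{-1}\one$, $\xi_2=Z^TU_s^{-1}CU_s^{-1}\one$ and $\xi_3=(I-H_s)\xi_1$. Let $\mathcal F_s$ consist of $(H_s-H_s^2)/\hat\nu(s)$ and the matrices $\xi_i\xi_j^T/(\|\xi_i\|\|\xi_j\|)$, omitting zero vectors.

\begin{lemma}\label{lem:haar}
W.h.p., the following hold for all $s$ with $\hat k=\hat k(s)\ge L$. Here $H=H_s$, $\hat\alpha=\hat k/n$, $\hat\delta=(L/\hat k)^{1/2}$, and $P=P_{S,v}$ is arbitrary.
\begin{enumerate}[(a)]
\item All entries of $H-\hat\alpha I$ are $O(\hat\alpha\hat\delta)$, and $\|P(H-\hat\alpha I)P\|\le K(|S|+1)L\hat\alpha\hat\delta$.
\item If $|J|\ge n/2$ and $t\notin J$, then $\sum_{j\in J}H_{tj}^2\ge c\sum_{j\ne t}H_{tj}^2-n^{-2}$.
\item There are numbers $a_1\le\hat\alpha^2+3\hat\alpha/n$ and $a_2$ such that, for all $f\in\RR^n$,
\[
\sum_t\Big|\sum_jH_{tj}^2f_j-a_1f_t-a_2\sum_jf_j\Big|\le K\hat k^{1/2}\max_t|f_t| .
\]
\item Every $F\in\mathcal F_s$ satisfies $\max_t|F_{tt}|\le KL/n$ and $|\sum_t(H_{tt}-\hat\alpha)F_{tt}|\le KL^2/n$. If $F\succeq0$, then $\tr(PF)\le K(|S|+1)L^2/n$.
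\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $H_s$ and the vectors $\xi_i$ are rational in $s$, of polynomial degree. Under $Z\mapsto ZO$ with $O$ orthogonal, $H_s$ and the members of $\mathcal F_s$ are conjugated by $O$. A polynomial net of values of $s$ can therefore be chosen as a function of $ZZ^T$. All claims tolerate polynomially small errors, so it suffices to treat one net point. The claims involving $P$ follow from the entrywise bounds and Lemma~\ref{lem:sign}. For the others, replace $Z$ by $ZO$ with $O$ Haar on $SO(n)$ and condition on $Z$. Then $H=O^TH^0O$ with $H^0$ fixed and $\|H^0\|_F^2\le\hat k$.

(a), (b). The diagonal bound is (F1). The off-diagonal part of row $t$ has squared norm at most $H_{tt}$, and its direction is uniform in $\RR^{n-1}$. Write this direction as a normalized Gaussian vector. W.h.p., all its squared coordinates are at most $KL/n$, and at least three quarters of them are at least $c/n$. This gives both claims.

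(c). For sign vectors $f,f'$, the function $O\mapsto\sum_{t,j}f'_tH_{tj}^2f_j$ is $4\hat k^{1/2}$-Lipschitz. By (F2) and a union bound, all $4^n$ such functions are within $K\hat k^{1/2}$ of their means w.h.p. By convexity the bound extends to $f\in[-1,1]^n$. Take $a_2=\EE H_{12}^2$ and $a_1=\EE H_{11}^2-a_2$. The bound on $a_1$ follows from the formula
\begin{equation}\label{eq:fourth}
\EE[(o^TWo)(o^TW'o)]=\frac{\tr W\tr W'+2\tr(WW')}{n(n+2)}
\end{equation}
for a uniform unit vector $o$ and symmetric $W,W'$.

(d). By polarization and spectral decomposition, it suffices to treat $F=pp^T$ with $p=O^Tp^0$ and $p^0$ a fixed unit vector. By (F1), $\max_tp_t^2\le KL/n$ w.h.p. By \eqref{eq:fourth}, $\sum_t(H_{tt}-\hat\alpha)p_t^2$ has mean $O(1/n)$. Clip $H_{tt}-\hat\alpha$ at $\pm K\hat\alpha\hat\delta$ and $p_t^2$ at $KL/n$. This leaves the sum unchanged w.h.p.\ and changes its mean by $O(1/n)$. For two rotations $O,O'$,
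\[
\sum_t|H_{tt}-H'_{tt}|\le2\hat k^{1/2}\|O-O'\|_F,\qquad \sum_t|p_t^2-p_t'^2|\le2\|O-O'\|_F ,
\]
the first because the trace norm of $H-H'$ obeys that bound. The clipped sum is thus $KL\hat k^{1/2}/n$-Lipschitz. By (F2), it is within $KL^{3/2}/n$ of its mean w.h.p.
\end{proof}

\subsection{Stability of the weights}
Let $\varphi(x)=x/(1+x)$.

\begin{lemma}\label{lem:trace}
Let $\GG\succeq0$ have diagonal entries in $[1/2,2]$ and off-diagonal entries of modulus at most $\beta$. Let $\Gamma\succeq0$ be diagonal. If $\tr\varphi(\Gamma^{1/2}\GG\Gamma^{1/2})\le a$ and $a\beta^2\le1/8$, then $\sum_t\min\{\Gamma_{tt},1\}\le48a$.
\end{lemma}
\begin{proof}
The trace equals $\tr\varphi(\GG^{1/2}\Gamma\GG^{1/2})$, which increases with $\Gamma$. So we may assume $\Gamma\preceq I$. Put $x=\tr\Gamma$ and $W=\Gamma^{1/2}\GG\Gamma^{1/2}$. By Cauchy--Schwarz,
\[
x^2/4\le(\tr W)^2\le\tr\varphi(W)\,\tr(W+W^2)\le a(6x+\beta^2x^2).\qedhere
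\]
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:ridge} and~\ref{lem:haar}. The next two results are deterministic on these events, so they hold simultaneously for all $\rho$.

\begin{lemma}\label{lem:weights}
Let $\rho\in\Reps$ and $k\ge K_0L^3$. Let $\delta=\sqrt{L/k}$ and let $\theta$ be a median of the $\omega_t$. Then $\hat k(\theta)=k(1+O(\delta))$, and for a suitable $K_1$,
\begin{gather}
\#\{t:|\omega_t/\theta-1|>x\}\le\frac K{\alpha x}\qquad(K_1\delta\le x\le1),\label{eq:w1}\\
\sum_{t:\,\omega_t>2\theta}\min\{\alpha\omega_t/\theta,1\}\le K.\label{eq:w2}
\end{gather}
\end{lemma}
\begin{proof}
Multiplying $C$ by $\theta$ and the $\tau_t$ by $1/\theta$ changes neither the data nor the events above. So assume $\theta=1$, and write $U=U_1$, $H=H_1$.

Let $\ell_S=\sum_{t\in S}\ell_t$ and $\Pi=\Omega^{1/2}Z^T(I+Z\Omega Z^T)^{-1}Z\Omega^{1/2}$. Then
\[
\frac{\partial\ell_S}{\partial\log\omega_j}=1_{j\in S}\,\Pi_{jj}-\sum_{t\in S}\Pi_{tj}^2 .
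\]
Since $\Pi^2\preceq\Pi$, the function $\ell_S$ increases with the weights in $S$ and decreases with the others. By \eqref{eq:l1}, $|\ell_S(\omega)-\alpha|S||\le2$ for every $S$.

\emph{The median.} For $S=\{\omega_t\ge1\}$, monotonicity gives $\sum_{t\in S}(H_s)_{tt}\le\alpha|S|+2$ for all $s\le1$. If $\hat k(1)>k(1+K'\delta)$, choose $s\le1$ with $\hat k(s)=k(1+K'\delta)$. As $|S|\ge n/2$ and $k\delta\ge1$, this contradicts Lemma~\ref{lem:haar}(a) for a large constant $K'$. The set $\{\omega_t\le1\}$ gives the lower bound in the same way. In particular, $H_{tt}=\alpha(1+O(\delta))\le1-\varepsilon/2$.

\emph{Level sets.} For $|J|\ge n/2$ put $R_J=I+\sum_{j\in J}z_jz_j^T\preceq U$. For $t\notin J$, Lemma~\ref{lem:haar}(b) gives
\begin{equation}\label{eq:exp}
z_t^TU^{-1}R_JU^{-1}z_t=(H-H^2)_{tt}+\sum_{j\in J}H_{tj}^2\ge c(H_{tt}-H_{tt}^2)-n^{-2}\ge c\alpha .
\end{equation}
Take $S=\{\omega_t>1+x\}$ and $J=\{\omega_t\le1\}$. Let $\omega'$ equal $1$ on $J$ and $1+x$ elsewhere. Then $\ell_S(\omega)\ge\ell_S(\omega')$. For $t\in S$, \eqref{eq:exp} gives
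\[
\ell_t(\omega')=z_t^T\Big(U-\frac x{1+x}R_J\Big)^{-1}z_t\ge H_{tt}+cx\alpha .
\]
Hence $|S|\alpha(cx-K\delta)\le2$.

Next take $S=\{\omega_t<1/(1+x)\}$ and $J=\{\omega_t\ge1\}$. Let $\omega'$ equal $1$ on $J$ and $1/(1+x)$ elsewhere. Then $\ell_S(\omega)\le\ell_S(\omega')$. Since $1/(1+y)\le1-y/2$ on $[0,1]$, for $t\in S$ we have
\[
\ell_t(\omega')=z_t^T(U+xR_J)^{-1}z_t\le H_{tt}-cx\alpha .
\]
The same bound on $|S|$ follows, and \eqref{eq:w1} is proved.

\emph{Large weights.} Let $S=\{\omega_t>2\}$. By \eqref{eq:w1}, $\ell_S(\omega)\le\alpha|S|+2\le K$. The matrix $U'=I+\sum_{t\notin S}\omega_tz_tz_t^T$ satisfies $U'\preceq2U$. Therefore, with $Z_S$ the columns of $Z$ in $S$,
\[
\ell_S(\omega)=\tr\varphi\big(\Omega_{SS}^{1/2}Z_S^TU'^{-1}Z_S\Omega_{SS}^{1/2}\big)\ge\tr\varphi\big(\tfrac12\Omega_{SS}^{1/2}H_{SS}\Omega_{SS}^{1/2}\big).
\]
Lemma~\ref{lem:trace} with $\GG=H_{SS}/\alpha$, $\Gamma=\alpha\Omega_{SS}/2$ and $\beta=K\delta$ gives \eqref{eq:w2}.
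\end{proof}

Write $\omega_t/\theta=1+f_t+e_t$, where $f_t$ is $\omega_t/\theta-1$ clipped to $[-K_1\delta,K_1\delta]$. Put $\bar f=\frac1n\sum_tf_t$ and $S_\infty=\{t:\omega_t/\theta>\max\{2,1/\alpha\}\}$. Integrating \eqref{eq:w1} in $x$ and using \eqref{eq:w2}, we obtain
\begin{equation}\label{eq:w3}
|S_\infty|\le K,\qquad\sum_{t\notin S_\infty}|e_t|\le KL/\alpha,\qquad\#\{t:e_t\ne0\}\le n/5 .
\end{equation}

\begin{prop}\label{prop:comp}
Let $\rho\in\Reps$, $k\ge K_0L^3$ and $\eta=L^2/k$. Define $\hat s$ by $\hat k(\hat s)=k$. Then $\hat s=s_{\hat\lambda}$ for some $\hat\lambda=\lambda(\rho)(1+O(\zeta))$, and $\hat s=\theta(1+\bar f+O(\eta))$. Moreover,
\[
\frac{\Phi_i(V)}{\Phi_i(U_{\hat s})}=1+O\Big(\frac{L^2}{\min\{r(\rho),n\}}\Big)\quad(i=1,2),\qquad
\frac{\Phi_3(V)}{\Phi_3(U_{\hat s})}=1+O(\eta).
\]
\end{prop}
\emph{Proof:} See Appendix~\ref{app:comp}.

Finally, at $\lambda=\lambda(\rho)$ we have $\|T_\lambda\|\le1$ and $k\ge\tr C/(\|C\|+\lambda)=r_C\|T_\lambda\|$. Hence
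\begin{equation}\label{eq:T}
\|T_{\lambda(\rho)}\|\le k/r(\rho).
\end{equation}

\section{Proof of Theorem~\ref{thm:de}}\label{app:de}
Suppose first that $k\ge K_0L^3$. On the range of Lemma~\ref{lem:ridge}, the logarithms of $\one^T(C+\lambda I)^{-1}\one$, $\one^TC(C+\lambda I)^{-2}\one$ and $1-\frac1n\tr T_\lambda^2$ have derivatives $O(1)$ in $\log\lambda$. Thus $\bar\sigma^2_{\hat\lambda}=(1+O(\zeta))\bar\sigma^2(\rho)$. The claim follows from Proposition~\ref{prop:comp} and \eqref{eq:r3}, even with $L^2$ in place of $L^9$.

The case $k=0$ is trivial, so let $0<k<K_0L^3$. The claim is void unless $r:=r(\rho)=r_C\ge K'L^9$, where the constant $K'$ may be taken as large as we wish. Normalize $\tr C=1$, so that $\|C\|_F^2\le\|C\|=1/r$. By (F1), w.h.p.\ the matrix $\GG=Z^TZ$ differs from $I$ entrywise by $O(\sqrt{L/r})$. Also $\max_t(z_t^Tb)^2\le KL\,b^TCb$ for $b\in\{\one,C\one\}$. We apply Lemma~\ref{lem:sign} to $\GG$ and to $Z^Tbb^TZ$ for these two vectors. None of these events depends on $\rho$.

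By \eqref{eq:l1}, $\tr\varphi(\Omega^{1/2}\GG\Omega^{1/2})\le k+2$. Lemma~\ref{lem:trace} gives $\sum_t\min\{\omega_t,1\}\le KL^3$. Let $S=\{\omega_t>1\}$, $P=P_{S,u}$, $\Omega'=\diag(\omega_t1_{t\notin S})$ and $p=Z^Tb$. Then $|S|+\tr\Omega'\le KL^3$, and Lemma~\ref{lem:sign} gives
\[
\|P(\GG-I)P\|\le KL^4\sqrt{L/r}\le\tfrac12,\qquad \|Pp\|^2\le KL^5\,b^TCb .
\]
Choose $y$ in the range of $P$ with $P\GG y=Pp$. Then $y^T\GG y\le2\|Pp\|^2$. Put $W=I-V^{-1}$, so that $0\preceq W\preceq I$ and
\[
b^TWb=\min_x\big\{\|x\|^2+(b-x)^TZBZ^T(b-x)\big\}.
\]
Take $x=Zy$. The vector $p-\GG y$ is orthogonal to $u$ and vanishes on $S$. By \eqref{eq:B},
\[
b^TWb\le y^T\GG y+(p-\GG y)^T\Omega'(p-\GG y)\le\big(1+2\tr(\Omega'\GG)\big)y^T\GG y+2p^T\Omega'p\le KL^8\,b^TCb .
\]
Using this for both vectors $b$, together with Cauchy--Schwarz and $\|C\|=1/r$, we get
\[
\one^TW\one\le\frac{KL^8}rN,\qquad |\one^TCW\one|+\one^TWCW\one\le\frac{KL^8}r\one^TC\one .
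\]
Since $V^{-1}=I-W$, it follows that $\sigma^2(\hST)=(1+O(L^8/r))\,\one^TC\one/N^2$. On the other hand, $\bar h_\lambda$ is proportional to $(I-T_\lambda)\one$. So \eqref{eq:T} gives $\bar\sigma^2(\rho)=(1+O(k/r+k/n))\,\one^TC\one/N^2$. This proves the theorem. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:center} and existence of the estimator}\label{app:center}
The case $k=0$ is trivial. Otherwise let $Y$ have columns $\sqrt{w_t}\,x_t^\circ$, let $a=(\sqrt{w_t})_t$, and let $R=(I+Y^TY)^{-1}$. The leverages in the lemma are $1-R_{tt}$. We have $p^TRp=\min_x\{\|p-Y^Tx\|^2+\|x\|^2\}$. Adding a free intercept gives
\[
\min_{x\in\RR^N,\,b\in\RR}\big\{\|p-ba-Y^Tx\|^2+\|x\|^2\big\}=p^T\Big(R-\frac{Raa^TR}{a^TRa}\Big)p .
\]
The subtracted matrix is positive semidefinite with trace at most $1$, because $R\preceq I$. Translating all observations by one vector changes $Y^Tx$ by a multiple of $a$, so it leaves the left side unchanged. Hence $R$ and the corresponding matrix $\tilde R$ for the $\tilde x_t$ differ by a difference of two such matrices. Thus $\sum_t|R_{tt}-\tilde R_{tt}|\le2$. Since $1-\tilde R_{tt}=\alpha$, the lemma follows. \hfill$\blacksquare$

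By \cite{SBP,OT}, for $0<\rho<1$ equation \eqref{eq:ST} has a unique solution if the $\tilde x_t$ are nonzero and every subspace of dimension $d\in\{1,\dots,N-1\}$ contains fewer than $nd/k$ of them. As $k<\min\{N,n-1\}$, it suffices that any $\min\{N,n-1\}$ of the $\tilde x_t$ be linearly independent. By Cauchy--Binet, a maximal minor of such a family is a polynomial that is affine in each $y_t$. It is nonzero, because any $n-1$ columns of the centering matrix are independent. An affine hyperplane has spherical measure zero, so induction on the number of vectors shows that this polynomial is almost surely nonzero.

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
Mark the quantities at $\rho_0\in\Reps$ by an index $0$. Since $k_0\ge k/2$, we may assume that Proposition~\ref{prop:comp} applies at both $\rho$ and $\rho_0$. Also $\delta_0=O(\delta)$ and $\eta_0=O(\eta)$. By \eqref{eq:V},
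\[
\frac{d_t(\rho)}{d_t(\rho_0)}=\frac{\alpha\theta_0}{\alpha_0\theta}\cdot\frac{1+f^0_t+e^0_t}{1+f_t+e_t}.
\]
By \eqref{eq:w3}, the last fraction is $1+O(\delta)$ for at least $3n/5$ indices, so its median is $1+O(\delta)$. After clipping, it equals
\[
1+f_t^0-f_t+O\big(\delta^2+\min\{|e_t|,1\}+\min\{|e^0_t|,1\}\big).
\]
Indeed, clipping is inactive if $|e_t|,|e_t^0|\le1/10$, and otherwise the clipped value is $O(1)$. Averaging, and using \eqref{eq:w3} and Proposition~\ref{prop:comp},
\[
\hat\gamma(\rho)=\frac{\alpha\theta_0}{\alpha_0\theta}\big(1+\bar f^0-\bar f+O(\eta)\big)=\frac{\alpha\hat s_0}{\alpha_0\hat s}(1+O(\eta)).
\]
Next, by \eqref{eq:V}, Proposition~\ref{prop:comp} and \eqref{eq:r3},
\[
\frac1n\sum_t\frac{(\hST^T\tilde x_t)^2}{d_t(\rho)}=\frac{\Phi_3(V)}{k\,\Phi_2(V)}\,\sigma^2(\hST)=\frac{\hat s(1-\alpha)^2}{\alpha}\,\sigma^2(\hST)\,(1+O(\zeta+\eta)).
\]
Multiplying the two estimates gives $\hat\sigma^2_{\rm sc}=(\hat s_0/\alpha_0)\sigma^2(\hST)(1+O(\zeta+\eta))$. Finally, $\hat s_0=s_{\lambda(\rho_0)}(1+O(\zeta))$ and $s_{\lambda(\rho_0)}/\alpha_0=1/\kappa$. \hfill$\blacksquare$

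\section{Proof of Corollary~\ref{cor:oracle}}\label{app:oracle}
Put $\Err_*=\Err(\min\{r(\rho),\sqrt n\})$. Since $r(\rho)\le N$, we have $\Err(k_1)\le2\Err_*$. So Theorem~\ref{thm:est} applies on the whole search set with error $O(\Err_*)$. This proves the claim when $k\ge k_1$. It also gives $\sigma^2(\hST(\rho^o))\le(1+K\Err_*)\sigma^2(\hST(\rho_1))$ for $\rho_1=1-k_1/N$.

Let $k<k_1$, so that $\lambda(\rho)>\lambda(\rho_1)$. The portfolio $\bar h_\lambda$ minimizes $\sigma^2(h)+\lambda\|h\|^2$. Comparing the optimality inequalities at two values of $\lambda$ shows that $\sigma^2(\bar h_\lambda)$ is nondecreasing. Hence
\[
\bar\sigma^2(\rho)\ge\sigma^2(\bar h_{\lambda(\rho_1)})\ge(1-k_1/n)\,\bar\sigma^2(\rho_1).
\]
Since $k_1/n\le\Err_*$, Theorem~\ref{thm:de} at $\rho$ and $\rho_1$ completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
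a. As $\rho\to0$ we have $\hat s\to\infty$. So $N(\Phi_2/\Phi_1^2)(U_{\hat s})$ tends to $N(\Phi_2/\Phi_1^2)(ZZ^T)$. The latter has the classical law $1+\chi^2_{N-1}/\chi^2_{n-N+2}$, with independent chi-square variables (see \cite{FrM}, where the Wishart matrix has $n-1$ degrees of freedom). For $n=2N$ this law is asymptotically normal, with mean tending to $2$ and standard deviation of order $n^{-1/2}$. By Proposition~\ref{prop:comp}, replacing $U_{\hat s}$ by $V$ changes the risk by a factor $1+O(L^2/n)$ w.h.p. The claim follows.

b. Fix $N$ and let $\tau_1\to\infty$. Every $\tilde x_t/\|\tilde x_t\|$ tends to $\pm b$, where $b=y_1/\sqrt N$. So $(V-I)/\tr(V-I)\to bb^T$. If $V$ stayed bounded along a subsequence, a limit $I+x\,bb^T$ would have $\tr(I-V^{-1})<1$, whereas this trace equals $k=2$. Thus $\tr(V-I)\to\infty$, and consequently $V^{-1}b\to0$.

The law of $V$ is rotation invariant and $\|V^{-1}\|\ge1-2/N$. Hence $\one^TV^{-1}\one$ is bounded away from $0$ in probability, uniformly in $\tau_1$. Therefore $\hST^Tb\to0$ in probability. From $\hST^T\one=1$ and Cauchy--Schwarz,
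\[
N\sigma^2(\hST)=N\|\hST\|^2\ge\big(1-(\one^Tb)^2/N\big)^{-1}-o_P(1).
\]
The event $(\one^Tb)^2\ge1$ has probability bounded below for large $N$, while $N\bar\sigma^2(\rho)=(1-4/(Nn))^{-1}$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}
As in Lemma~\ref{lem:weights}, assume $\theta=1$. Write $U=U_1$, $H=H_1$ and $\hat\alpha=\hat k(1)/n=\alpha(1+O(\delta))$. Note that $L\delta\le K_0^{-1/2}$ is small.

For symmetric $\Delta$ with $U_\Delta:=U+Z\Delta Z^T\succ0$, put $M(\Delta)=\Delta-\Delta Z^TU_\Delta^{-1}Z\Delta$. The resolvent identity and completion of the square give
\begin{gather}
U_\Delta^{-1}=U^{-1}-U^{-1}ZM(\Delta)Z^TU^{-1},\label{eq:res}\\
p^TM(\Delta)p=\min_x\big\{(p-Z^Tx)^T\Delta(p-Z^Tx)+x^TUx\big\}.\label{eq:var}
\end{gather}
In particular, $M(\Delta)$ is increasing in $\Delta$. Let $M=M(B-I)$, which corresponds to $U_\Delta=V$.

\subsection{A two-sided bound on $M$}
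Let $S'=\{t:\omega_t<1/2\}$, so that $|S'|\le K/\alpha$ by \eqref{eq:w1}. Define
\begin{gather*}
P=P_{S_\infty,u},\qquad P'=P_{S',u'},\qquad D=\diag(f_t),\qquad \Gamma=\diag(|e_t|1_{t\notin S_\infty}),\\
E=\delta^2I+\Gamma+\alpha^{-1}P+P'.
\end{gather*}
Lemma~\ref{lem:haar}(a) gives
\begin{equation}\label{eq:PHP}
\tfrac\alpha2P\preceq PHP\preceq2\alpha P,\qquad \|P'HP'\|\le\hat\alpha+KL\delta\le1-\varepsilon/4 .
\end{equation}
We also have
\begin{equation}\label{eq:E}
\|H^{1/2}EH^{1/2}\|\le K,\qquad \tr(EH)\le KL,\qquad \tr(EF)\le K\eta\quad(0\preceq F\in\mathcal F_1).
\end{equation}
For the first bound, the entries of $\Gamma$ with $\omega_t\le2$ are at most $1$, and the others contribute at most $\sum\Gamma_{tt}H_{tt}\le K$ by \eqref{eq:w2}. The term $\alpha^{-1}P$ is controlled by \eqref{eq:PHP}. The second bound follows from \eqref{eq:w3}, \eqref{eq:PHP} and $\tr(P'H)\le1+\sum_{t\in S'}H_{tt}$. The third follows from \eqref{eq:w3} and Lemma~\ref{lem:haar}(d).

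We claim that
\begin{equation}\label{eq:sand}
-KE\preceq M-D\preceq KE .
\end{equation}
The proof uses only \eqref{eq:B}, so \eqref{eq:sand} also holds for $M(\Omega-I)$.

\emph{Upper bound.} Given $p$, choose $y$ in the range of $P$ with $PHy=Pp$. By \eqref{eq:PHP}, $y^THy\le2\|Pp\|^2/\alpha$. The vector $g=p-Hy$ is orthogonal to $u$ and vanishes on $S_\infty$. Taking $x=U^{-1}Zy$ in \eqref{eq:var} and using \eqref{eq:B},
\[
p^TMp\le g^T(\Omega-I)g+y^THy\le g^TDg+g^T\Gamma g+y^THy .
\]
Since $\|Hy\|^2\le y^THy$ and $\|D\|\le1$, we have $g^TDg\le p^TDp+\|Dp\|^2+2y^THy$. By \eqref{eq:E}, $g^T\Gamma g\le2p^T\Gamma p+Ky^THy$. This gives the upper bound.

\emph{Lower bound.} Let $\Omega_-=\diag(\min\{\omega_t,1+f_t\})$. Its entries lie in $(0,2]$ and are at least $1/2$ outside $S'$. Moreover,
\[
\Omega_--I\succeq D-\Gamma,\qquad(\Omega_--I)^2\preceq K(\delta^2I+\Gamma).
\]
Put $\psi=\Omega_-u'/(u'^T\Omega_-u')^{1/2}$ and $B_-=\Omega_--\psi\psi^T$. Then $\|\psi\|^2\le2$ and
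\[
p^TB_-p=\min_{b\in\RR}\,(p-bu')^T\Omega_-(p-bu').
\]
Hence $B\succeq B_-\succeq\frac12(I-P')$. By \eqref{eq:PHP},
\[
I+ZB_-Z^T\succeq\tfrac12(U-ZP'Z^T)\succeq\tfrac\varepsilon8U .
\]
With $\Delta_-=B_--I$, it follows that $M\succeq M(\Delta_-)\succeq\Delta_--K\Delta_-^2$.

Let $\hat v$ be the normalized restriction of $u'$ to the complement of $S'$. Outside $S'$, the vector $\psi$ equals $\Omega_-\hat v$ times a scalar in $[0,\sqrt2]$. Splitting $\psi^Tp$ over $S'$ and its complement gives
\[
|\psi^Tp|\le\sqrt2\|P'p\|+\sqrt2\big(|\hat v^Tp|+\|(\Omega_--I)p\|\big).
\]
As $|\hat v^Tp|\le\|P'p\|$, we get $\psi\psi^T\preceq KE$. Thus $\Delta_-\succeq D-KE$ and $\Delta_-^2\preceq2(\Omega_--I)^2+4\psi\psi^T\preceq KE$. This proves \eqref{eq:sand}.

\subsection{Averaging of the moderate weights}
By \eqref{eq:res}, $\ell_t(\omega)=\omega_t\big(H-HM(\Omega-I)H\big)_{tt}$. By \eqref{eq:sand},
\[
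\ell_t(\omega)=(1+f_t+e_t)\Big(H_{tt}-\sum_jH_{tj}^2f_j+O\big((HEH)_{tt}\big)\Big).
\]
Both $H_{tt}-\hat\alpha$ and $\sum_jH_{tj}^2f_j$ are $O(\alpha\delta)$. So, when $\omega_t\le2$,
\[
\ell_t(\omega)=H_{tt}+\hat\alpha f_t-\sum_jH_{tj}^2f_j+O\big(\alpha\delta^2+\alpha|e_t|+(HEH)_{tt}\big).
\]
The errors sum to $O(L)$ by \eqref{eq:w3} and \eqref{eq:E}. Together with \eqref{eq:l1}, this gives
\[
\sum_{t=1}^n\Big|H_{tt}-\alpha+\hat\alpha f_t-\sum_jH_{tj}^2f_j\Big|\le KL .
\]
Here the at most $K/\alpha$ indices with $\omega_t>2$ have been included, since each contributes $O(\alpha\delta)$. Now apply Lemma~\ref{lem:haar}(c), whose error is $O(\sqrt L)$. Then subtract from each summand the average over $t$, which at most doubles the $\ell^1$ norm. We obtain
\[
\sum_t\big|H_{tt}-\hat\alpha+(\hat\alpha-a_1)(f_t-\bar f)\big|\le KL,\qquad \hat\alpha-a_1\ge c\alpha .
\]
By Lemma~\ref{lem:haar}(d), $|\sum_t(f_t-\bar f)F_{tt}|\le KL^2/(n\alpha)=K\eta$ for $F\in\mathcal F_1$.

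By \eqref{eq:sand}, $M-D=E^{1/2}WE^{1/2}$ with $\|W\|\le K$. Combining this with \eqref{eq:E} and Cauchy--Schwarz, we conclude that
\begin{equation}\label{eq:key}
\tr(MF)=\bar f\tr F+O(\eta)\quad(F\in\mathcal F_1),\qquad \xi_1^TMHM\xi_1\le K\eta\|\xi_1\|^2 .
\end{equation}

\subsection{Identification of the scale}
Since $Z^TU^{-2}Z=H-H^2$, equations \eqref{eq:res} and \eqref{eq:key} give
\[
k=\tr(I-V^{-1})=\hat k(1)+(\bar f+O(\eta))\,\hat\nu(1).
\]
On the other hand, $\hat k(e^x)=\hat k(1)+(x+O(x^2))\hat\nu(1)$ for $|x|\le1$. As $\bar f^2\le K\delta^2\le K\eta$, monotonicity of $\hat k$ gives $\hat s=1+\bar f+O(\eta)$. No lower bound on $\hat\nu(1)$ is needed, which is why $\rho$ may approach $0$.

Let $\lambda=\lambda(\rho)$. On the range of Lemma~\ref{lem:ridge},
\[
\frac{dk_\lambda}{d\log\lambda}=-\nu_\lambda,\qquad \Big|\frac{d\nu_\lambda}{d\log\lambda}\Big|\le\nu_\lambda\le k_\lambda,\qquad -K\le\frac{d\log s_\lambda}{d\log\lambda}\le-1 .
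\]
Apply \eqref{eq:r2} at $\lambda_\pm=\lambda e^{\pm K'\zeta}$ with a large constant $K'$. It gives $\hat k(s_{\lambda_+})<k<\hat k(s_{\lambda_-})$. Hence $\hat s=s_{\hat\lambda}$ with $\hat\lambda=\lambda(1+O(\zeta))$.

Since $\hat s=1+O(\delta)$ and $\zeta\le\delta$, we also have $1=s_{\lambda'}$ for some $\lambda'=\lambda(1+O(\delta))$ in the same range. Necessarily $\lambda'\asymp1/n$. Put $\pi=\|T_\lambda\|+\alpha$. Since $C/\lambda'\preceq\|T_{\lambda'}\|(I+C/\lambda')$, Lemma~\ref{lem:ridge} at $\lambda'$ gives
\begin{equation}\label{eq:sizes}
nC\preceq K\pi U,\qquad\|H\|\le K\pi,\qquad\|\xi_1\|^2=\Phi_3(U)\asymp n\Phi_2(U).
\end{equation}

\subsection{Comparison of the three functionals}
Expanding with \eqref{eq:res},
\begin{align*}
\Phi_1(V)&=\Phi_1(U)-\xi_1^TM\xi_1,\\
\Phi_2(V)&=\Phi_2(U)-2\xi_2^TM\xi_1+\xi_1^TMZ^TU^{-1}CU^{-1}ZM\xi_1,\\
\Phi_3(V)&=\Phi_3(U)-\xi_1^TM\xi_1+2\xi_3^TM\xi_1-\xi_1^TM(H-H^2)M\xi_1 .
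\end{align*}
The same formulas hold for $U_{\hat s}$, with $M$ replaced by $M((\hat s-1)I)$. This matrix is $\bar fI+O(\eta)$ in norm, so it also satisfies \eqref{eq:key}. When the two sets of formulas are subtracted, the terms in $\bar f$ cancel.

To bound what remains, note that $\|\xi_3\|\le\|\xi_1\|$, and that \eqref{eq:sizes} gives
\begin{gather*}
\|\xi_1\|^2\le K\pi\,\Phi_1(U),\qquad Z^TU^{-1}CU^{-1}Z\preceq\frac{K\pi}nH,\\
\|\xi_2\|^2\le\|H\|\,\|C^{1/2}U^{-1}C^{1/2}\|\,\Phi_2(U)\le\frac{K\pi^2}n\Phi_2(U).
\end{gather*}
Therefore $|\Phi_i(V)-\Phi_i(U_{\hat s})|$ is at most $K\pi\eta\,\Phi_i(U)$ for $i=1,2$, and at most $K\eta\,\Phi_3(U)$ for $i=3$. The same formulas show that $\Phi_i(U_{\hat s})=(1+O(\delta))\Phi_i(U)$. By \eqref{eq:T}, $\pi\eta\le L^2(1/r(\rho)+1/n)$, which completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Mark} H. Markowitz, ``Portfolio selection,'' \emph{J. Finance}, vol. 7, 1952.
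\bibitem{AS} Y. Abramovich and N. Spencer, ``Diagonally loaded normalised sample matrix inversion (LNSMI) for outlier-resistant adaptive filtering,'' in \emph{Proc. IEEE ICASSP}, 2007.
\bibitem{PCQ} F. Pascal, Y. Chitour, and Y. Quek, ``Generalized robust shrinkage estimator and its application to STAP detection problem,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{Tyler} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{LW} O. Ledoit and M. Wolf, ``A well-conditioned estimator for large-dimensional covariance matrices,'' \emph{J. Multivariate Anal.}, vol. 88, 2004.
\bibitem{YCM} L. Yang, R. Couillet, and M. R. McKay, ``A robust statistics approach to minimum variance portfolio optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 63, pp. 6684--6697, 2015; arXiv:1503.08013.
\bibitem{RMP} F. Rubio, X. Mestre, and D. P. Palomar, ``Performance analysis and optimal selection of large minimum variance portfolios under estimation risk,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 6, 2012.
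\bibitem{CM} R. Couillet and M. R. McKay, ``Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators,'' \emph{J. Multivariate Anal.}, vol. 131, 2014.
\bibitem{CKP} R. Couillet, A. Kammoun, and F. Pascal, ``Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals,'' \emph{J. Multivariate Anal.}, vol. 143, 2016.
\bibitem{GLN} J. Goes, G. Lerman, and B. Nadler, ``Robust sparse covariance estimation by thresholding Tyler's M-estimator,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{RKN} E. Romanov, G. Kur, and B. Nadler, ``Tyler's and Maronna's M-estimators: Non-asymptotic concentration results,'' arXiv:2206.10167.
\bibitem{ZCS} T. Zhang, X. Cheng, and A. Singer, ``Mar\v{c}enko--Pastur law for Tyler's M-estimator,'' \emph{J. Multivariate Anal.}, vol. 149, 2016.
\bibitem{FM} C. Franks and A. Moitra, ``Rigorous guarantees for Tyler's M-estimator via quantum expansion,'' in \emph{Proc. COLT}, 2020.
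\bibitem{LR} L. C. Lau and A. Ramachandran, ``Optimal bounds for Tyler's M-estimator for elliptical distributions,'' arXiv:2510.13751.
\bibitem{KA} H. Karamikabir and M. Arashi, ``Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions,'' arXiv:2607.20576.
\bibitem{ChM} C. Cheng and A. Montanari, ``Dimension free ridge regression,'' \emph{Ann. Statist.}, vol. 52, 2024.
\bibitem{MS} T. Misiakiewicz and B. Saeed, ``A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator,'' arXiv:2403.08938.
\bibitem{CDSZ} J. Chang, Y. Ding, Z. Shi, and B. Zhang, ``Zero variance portfolio,'' arXiv:2602.19462.
\bibitem{OT} E. Ollila and D. E. Tyler, ``Regularized M-estimators of scatter matrix,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{GHW} G. H. Golub, M. Heath, and G. Wahba, ``Generalized cross-validation as a method for choosing a good ridge parameter,'' \emph{Technometrics}, vol. 21, 1979.
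\bibitem{Adam} R. Adamczak, ``A note on the Hanson--Wright inequality for random vectors with dependencies,'' \emph{Electron. Commun. Probab.}, vol. 20, 2015.
\bibitem{Meckes} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{Pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol. 1206. Springer, 1986.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol. 53, 2011.
\bibitem{SBP} Y. Sun, P. Babu, and D. P. Palomar, ``Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{FrM} G. Frahm and C. Memmel, ``Dominating estimators for minimum-variance portfolios,'' \emph{J. Econometrics}, vol. 159, 2010.
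\end{thebibliography}
\end{document}
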